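# One-Pass PCA of Non-Stationary Data in Non-Isotropic and Data-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a one-pass algorithm, with finite sample guarantees, for recovering an $r$-dimensional signal subspace of $\mathbb R^n$. The signal covariance, the noise covariance and the dependence of the noise on the signal may all change arbitrarily from one sample to the next. The guarantee applies whenever the smallest eigenvalue of the time-averaged covariance inside the subspace exceeds the time average of the largest noise eigenvalue outside it. This threshold is sharp: at equality, every one-pass algorithm needs $\Omega(n^2)$ bits on instances where batch PCA is consistent. Suppose the spread of the noise eigenvalues is at most a constant times the gap, as it is for isotropic noise of any strength. Then the algorithm stores $O(n(r+\log n)\log n)$ numbers and matches, up to a constant factor, the error bound that Vaswani and Narayanamurthy obtained for the batch SVD. This answers their question about streaming PCA in data-dependent noise. The algorithm runs Oja's iteration with purely imaginary step sizes and combines the results through the interpolation formula behind Bernstein's inequality for entire functions.

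## 1 Introduction

Batch Principal Component Analysis (PCA) sees the data only through the sample covariance matrix. It does not matter when a signal direction is active, or how the noise changes, as long as the time averages are well behaved. Vaswani and Narayanamurthy [1] used this to obtain finite sample guarantees in non-isotropic and data-dependent noise, with time-varying parameters. They left open the analysis of streaming algorithms in that setting.

Streaming methods such as Oja's algorithm [2] and the block power method [3] need only $O(nr)$ memory, but they are sensitive to the order of the data. Their usual analyses rely on every long enough stretch of the stream resembling the whole. Without this, they can fail even when there is no noise (Example 2.6). This paper identifies how much signal is needed for one-pass recovery when stationarity is dropped altogether, and gives an algorithm that works down to that level.

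*Notation.* $A'$ is the transpose of $A$ and $A^*$ is its conjugate transpose. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A basis matrix has orthonormal columns, and $P_\perp$ is a basis matrix for the orthogonal complement of $\operatorname{span}(P)$. The subspace error is
$$\mathrm{SE}(\hat P,P):=\|(I-\hat P\hat P')P\|.$$
It is symmetric when the two subspaces have equal dimension. Sums over $t$ run from $1$ to $\alpha$. The letter $C$ denotes numerical constants that may differ between occurrences. We assume $n\ge3$ and $r<n$.

*Problem Setting.* The vectors
$$y_t=\ell_t+w_t+v_t,\qquad \ell_t=Pa_t,\qquad t=1,\dots,\alpha,$$
arrive one at a time, and each is seen once. Here $P$ is an unknown $n\times r$ basis matrix. The noise $w_t$ may depend on the signal $\ell_t$ in any way. The noise $v_t$ is uncorrelated with $\ell_t+w_t$ and has covariance $\Sigma_{v,t}$. We want to estimate $\operatorname{span}(P)$ with memory close to $nr$.

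*The SVD solution.* The benchmark is the matrix of top $r$ eigenvectors of $D:=\frac1\alpha\sum_ty_ty_t'$. Maintaining $D$ takes order $n^2$ memory.

*Related Work.* Existing near-linear memory guarantees for subspace recovery assume a stationary or slowly drifting stream, or a random order, or a signal that dominates the noise by a factor growing with $n$. Sec. 3 gives details.

*Contributions.* The quantity that governs one-pass PCA turns out to be
$$\lambda_{\min}\Big(\frac1\alpha\sum_tP'\,\mathbb E[y_ty_t']\,P\Big)-\frac1\alpha\sum_t\lambda_{\max}\big(P_\perp'\Sigma_{v,t}P_\perp\big).\tag{1}$$
In the first term the average is taken before the eigenvalue. So the signal may have rank one at every instant, or be absent for long periods. In the second term the eigenvalue is taken first.

1. When (1) is positive, Theorem 2.8 gives a one-pass algorithm and a finite sample error bound. The memory depends on the spread of the noise eigenvalues relative to the gap. It does not depend on the noise level or on the condition number of the signal.
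2. In the model of [1], the bound has the same terms as the batch bound proved there (Corollary 2.7).
3. When (1) is zero, quadratic memory is necessary (Theorem 2.12).

*Paper Organization.* Sec. 2 contains the algorithm and the results, and Sec. 3 compares them with earlier work. Sec. 4 treats sparse data-dependent noise and missing data. Sec. 5 concludes. Proofs are in the appendices.

## 2 Main Results

We state the assumptions and the algorithm first, then two special cases, and then the general theorem and its converse.

### 2.1 Basic assumptions

Let $(\ell_t,w_t,v_t)$ be adapted to a filtration, and let $\mathbb E_t$ denote expectation conditional on the past up to time $t-1$. For independent samples, $\mathbb E_t$ can be taken to be the ordinary expectation. Put $s_t:=\ell_t+w_t$ and $\Sigma_{v,t}:=\mathbb E_t[v_tv_t']$. The inequalities below hold almost surely, with deterministic parameters.

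**Assumption 2.1 (Bounded signal and noise).** For some $\bar r\ge r$ and $r_v\ge1$, and for every $t$, we have $\mathbb E_t[v_ts_t']=0$ and
$$\|\mathbb E_t[s_ts_t']\|\le\lambda^+,\qquad \|s_t\|^2\le\bar r\lambda^+,\qquad\|w_t\|^2\le q^2\bar r\lambda^+,$$
$$\|\Sigma_{v,t}\|\le\lambda_v^+,\qquad\|v_t\|^2\le r_v\lambda_v^+.$$

**Assumption 2.2 (Time averages).** Let $\nu_t^-$ and $\nu_t^+$ be the smallest and largest eigenvalues of $P_\perp'\Sigma_{v,t}P_\perp$. For some $0\le\nu^-\le\nu^+$ and $\gamma>0$:

- (a) $\frac1\alpha\sum_t\nu_t^-\ge\nu^-$ and $\frac1\alpha\sum_t\nu_t^+\le\nu^+$;
- (b) $\lambda_{\min}\big(\frac1\alpha\sum_tP'\,\mathbb E_t[y_ty_t']\,P\big)\ge\nu^++\gamma$;
- (c) $\frac1\alpha\sum_t\|P_\perp'\Sigma_{v,t}P\|\le\rho$;
- (d) $\big\|\frac1\alpha\sum_t\mathbb E_t[w_tw_t']\big\|\le\mu$.

Parts (a) and (b) say that (1) is at least $\gamma$. Parts (c) and (d) only name the two sources of bias. Nothing is assumed about how fast any quantity varies.

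**Definition 2.3.** Let
$$\kappa:=1+\frac{\nu^+-\nu^-}{\gamma},\qquad\lambda_{\rm tot}:=\lambda^++\lambda_v^+,\qquad R:=\bar r\lambda_{\rm tot}+r_v\lambda_v^+ .$$
Fix any $L\ge\log(n\kappa)$ and put
$$\alpha_0:=C\frac{R\lambda_{\rm tot}L}{\gamma^2},\qquad d_v(\alpha):=\sqrt{\frac{\max(\bar r,r_v)\lambda_v^+\lambda_{\rm tot}L}{\alpha}},\qquad d_w(\alpha):=q\lambda^+\sqrt{\frac{\bar rL}{\alpha}}.$$

### 2.2 The algorithm

The inputs are $\alpha,r,\bar r,\nu^-,\nu^+,\gamma$ and $L$. Set
$$\nu=\frac{\nu^++\nu^-}2,\qquad\delta=\frac\gamma{12},\qquad h=\frac{\nu^+-\nu^-}2+3\delta,$$
$$N=\lceil100\kappa L\rceil,\qquad T=\frac{\pi N}h,\qquad m=\lceil C(\bar r+L)\rceil.$$
For $k=1,\dots,N$, set
$$\omega_k=\frac{\pi(k-\frac12)}h,\qquad c_k=\frac1{h\omega_k^2}\Big(\frac{\sin(\delta\omega_k/2)}{\delta\omega_k/2}\Big)^2\exp\Big(-\frac{\delta\omega_k^2}{2T}\Big).$$

**Algorithm 1.**

1. Draw an $n\times m$ standard Gaussian matrix $G$, independent of the data. Set $U_0=0$ and $U_1=\dots=U_N=G$.
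2. On receiving $y_t\neq0$, update
$$U_0\leftarrow U_0+\frac1\alpha y_t(y_t'G),\qquad U_k\leftarrow U_k+\frac{e^{i\omega_k\|y_t\|^2/\alpha}-1}{\|y_t\|^2}\,y_t(y_t'U_k)\quad(1\le k\le N).$$
3. Output the top $r$ left singular vectors $\hat P$ of
$$\Psi:=\frac1{\sqrt m}\Big(U_0-\nu G-2\sum_{k=1}^N(-1)^{k+1}c_k\operatorname{Im}\big(e^{-i\omega_k\nu}U_k\big)\Big).$$

Imaginary parts are taken entrywise. Step 2 multiplies $U_k$ by the unitary matrix $\exp(i\omega_ky_ty_t'/\alpha)$, which is an exponentiated Oja step with step size $i\omega_k/\alpha$. The memory and the work per sample are both
$$O\big(\kappa\,n(\bar r+L)L\big).\tag{2}$$

### 2.3 Result for only uncorrelated noise

**Corollary 2.4 (Non-isotropic noise).** Suppose Assumptions 2.1 and 2.2 hold with $w_t=0$, and $\alpha\ge\alpha_0$. Then, with probability (w.p.) at least $1-e^{-10L}$,
$$\mathrm{SE}(\hat P,P)\le C\log(2\kappa)\,\frac{\rho+d_v(\alpha)}\gamma+e^{-10L}.$$

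This is Theorem 2.8 with $\mu=q=0$. It specializes as follows.

**Corollary 2.5 (Isotropic noise of any strength).** Suppose the samples are independent, Assumption 2.1 holds, $w_t=0$ and $\Sigma_{v,t}=\sigma_t^2I$. Let
$$\lambda^-:=\lambda_{\min}\Big(\frac1\alpha\sum_t\mathbb E[a_ta_t']\Big)>0,\qquad\bar\sigma^2:=\frac1\alpha\sum_t\sigma_t^2.$$
Take $\nu^\pm=\bar\sigma^2$ and $\gamma=\lambda^-$, so that $\kappa=1$. If $\alpha\ge\alpha_0$, then w.p. at least $1-e^{-10L}$,
$$\mathrm{SE}(\hat P,P)\le C\,d_v(\alpha)/\lambda^-+e^{-10L}.$$

It is enough to know $\bar\sigma^2$ to within $\lambda^-/4$, since one can then widen $[\nu^-,\nu^+]$ and use $\gamma=\lambda^-/2$ and $\kappa\le2$. The standard algorithms do not have this guarantee.

**Example 2.6 (Oja's algorithm fails for every constant step size).** Let $r=2$, $\alpha\ge8$ and $\vartheta=\pi/\alpha$. Take
$$y_t=\pm P(\cos t\vartheta,\ \sin t\vartheta)'$$
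with independent random signs. There is no noise and $D=PP'/2$. Corollary 2.5 gives error $n^{-10}$ once $\alpha\ge C\log n$.

Oja's algorithm with step size $\eta>0$, started from a uniformly random $n\times j$ basis matrix $Q$, returns $\operatorname{span}(BQ)$, where
$$B=(I+\eta y_\alpha y_\alpha')\cdots(I+\eta y_1y_1').$$
On $\operatorname{span}(P)$, $B$ acts as $-A^\alpha$, where $A$ is $\operatorname{diag}(1+\eta,1)$ times the rotation by $-\vartheta$. The characteristic polynomial of $A$ is $x^2-(2+\eta)x\cos\vartheta+1+\eta$. At $x_0=(1+\sin\vartheta)/\cos\vartheta$ it equals $(x_0^2-1-\eta)\sin\vartheta$.

So either $A$ has an eigenvalue in $(0,x_0]$, or $\det A<x_0^2$. In both cases $\sigma_{\min}(A^\alpha)\le x_0^\alpha\le30$. Hence some unit vector $u\in\operatorname{span}(P)$ has $\|B'u\|\le30$. Since $\sigma_{\min}(B)\ge1$, every unit vector in $\operatorname{span}(BQ)$ has inner product at most $30\|P'Q\|$ with $u$. As $\mathbb E\|P'Q\|_F^2=2j/n$, the direction $u$ is missed whenever $j=o(n)$.

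The block power method fails on a simpler stream. Let $y_t$ be the first column of $P$ during the first half and the second column during the second half. With any even number of equal blocks, the product of the block covariances is zero.

### 2.4 Result for the data-dependent noise model

**Corollary 2.7.** Let the pairs $(a_t,v_t)$ be independent over $t$, with $\mathbb E[a_tv_t']=0$, $\|\mathbb E[a_ta_t']\|\le\lambda^+$ and $\|a_t\|^2\le\bar r\lambda^+$. Let $v_t$ obey the bounds in Assumption 2.1 and Assumption 2.2(a),(c). Let $w_t=M_{2,t}M_{1,t}\ell_t$ for deterministic matrices with
$$\|M_{1,t}P\|\le q<1,\qquad\|M_{2,t}\|\le1,\qquad\Big\|\frac1\alpha\sum_tM_{2,t}M_{2,t}'\Big\|\le b.$$
Define $\lambda^-$ as in Corollary 2.5, and let $\lambda_{v,P}^-:=\lambda_{\min}(\frac1\alpha\sum_tP'\Sigma_{v,t}P)$. If
$$0<\gamma\le\lambda^-+\lambda_{v,P}^--\nu^+-2\sqrt b\,q\lambda^+\tag{3}$$
and $\alpha\ge\alpha_0$, then w.p. at least $1-e^{-10L}$,
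$$\mathrm{SE}(\hat P,P)\le C\kappa\,\frac{\rho+\sqrt b\,q\lambda^++d_v(\alpha)+d_w(\alpha)}\gamma+e^{-10L}.$$

*Proof.* We have $s_t=(P+M_{2,t}M_{1,t}P)a_t$, so Assumption 2.1 holds with $4\lambda^+$ in place of $\lambda^+$. Since $\mathbb E[w_tw_t']\preceq q^2\lambda^+M_{2,t}M_{2,t}'$, we may take $\mu=bq^2\lambda^+$. Cauchy–Schwarz gives $\|\frac1\alpha\sum_t\mathbb E[\ell_tw_t']\|\le\sqrt{\mu\lambda^+}$, so (3) implies Assumption 2.2(b). Now apply Theorem 2.8. ∎

The factor $\sqrt b$ is the gain from time averaging identified in [1]. It survives here although the time average $D$ is never formed.

### 2.5 The general result

**Theorem 2.8.** Suppose Assumptions 2.1 and 2.2 hold and $\alpha\ge\alpha_0$. Algorithm 1 makes one pass and uses memory (2). With probability at least $1-e^{-10L}$,
$$\mathrm{SE}(\hat P,P)\le\varepsilon:=\frac C\gamma\Big[\big(\rho+d_v(\alpha)\big)\log(2\kappa)+\kappa\big(\sqrt{\mu\lambda^+}+d_w(\alpha)\big)\Big]+e^{-10L}.$$

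*Proof Outline.* The full proof is in Appendices A and B. The algorithm computes $\Psi=FG/\sqrt m$ for an $n\times n$ matrix $F$ determined by the data. The obvious choice $F=D-\nu I$ does not work. Its noise part can have rank about $n$, and multiplying by $G/\sqrt m$ then inflates its norm by about $\sqrt{n/m}$.

If the matrices $y_ty_t'$ commuted, our $F$ would be $D-\nu I$ minus a smoothed triangle wave of amplitude $h$ applied to $D-\nu I$. That filter essentially vanishes on $[\nu^-,\nu^+]$. In general $F$ is not a function of $D$, but three properties remain.

1. *The signal survives.* The correction to $D-\nu I$ is a combination of unitary matrices with total weight at most $h$. So $\|F-(D-\nu I)\|\le h$ for every stream in every order. The constant one in this inequality is what gives the sharp threshold.
2. *Pure noise is annihilated.* The ordered product formed from the noise alone is an entire function of the step size, and Assumption 2.2(a) controls its growth. A contour integral shows that the filter reduces it to size $\gamma e^{-10L}$.
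3. *The leakage is effectively low-dimensional.* The rest of $P_\perp'F$ obeys a Frobenius bound only $\sqrt{\bar r}$ times its spectral bound, so $G$ does not inflate it.

**Remark 2.9 (Gaussian data).** Suppose that in Corollary 2.7 the $a_t$ and $v_t$ are independent zero mean Gaussians, with $\operatorname{tr}\Sigma_{v,t}\le r_v\lambda_v^+$. Take $L\ge\log(n\kappa\alpha)$. Replace $a_t$ by zero if $\|a_t\|^2>C(r+L)\lambda^+$, and $v_t$ by zero if $\|v_t\|^2>C(r_v+L)\lambda_v^+$.

With probability at least $1-e^{-40L}$ this changes nothing. The new variables are symmetric and independent, hence uncorrelated. Their covariances lie between $1-1/\alpha$ and $1$ times the original ones. So the corollary applies with $\bar r=C(r+L)$, with $C(r_v+L)$ for $r_v$, with $\gamma/2$ for $\gamma$, and with $\max(0,\nu^--\gamma/2)$ for $\nu^-$.

**Remark 2.10 (Precision).** The updates of $U_1,\dots,U_N$ are unitary and the update of $U_0$ is additive, so rounding errors add without being amplified. Scale the data so that $\gamma=1$. Rounding $G$, and all stored entries after each sample, to within $\epsilon$ changes $\Psi$ by at most $C\kappa\alpha\sqrt n\,\epsilon$. Thus $O(L+\log\alpha+\log\bar r)$ bits per stored number suffice.

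### 2.6 Automatically estimating $r$

Only the last step of Algorithm 1 uses $r$, so the upper bound $\bar r$ is enough.

**Theorem 2.11.** On the event of Theorem 2.8, $\sigma_r(\Psi)\ge\gamma/4$ and $\sigma_{r+1}(\Psi)\le\varepsilon\gamma/4$. Hence, if $\varepsilon<1$, then $r$ is the number of singular values of $\Psi$ that are at least $\gamma/4$.

### 2.7 The threshold is sharp

**Theorem 2.12.** Let $n\ge C$, let $\alpha$ be even, and let $0\le\nu^-<\nu^+$. There is a family of models with independent samples, $r=\bar r=1$ and $w_t=0$, with the following properties.

1. Every model satisfies Assumption 2.1 with $\lambda_v^+=\nu^+$, $r_v=2n$ and $\lambda^+=2n\nu^+$. It satisfies (a)–(d) of Assumption 2.2 with $\rho=\mu=0$ and $\gamma=0$.
2. In every model, $P$ is the top eigenvector of $\mathbb E[D]$, with eigengap at least $(\nu^+-\nu^-)/4$. In particular the SVD solution is consistent as $\alpha\to\infty$.
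3. Any randomized one-pass algorithm that achieves $\mathrm{SE}(\hat P,P)\le1/2$ w.p. at least $1/2$ on every model in the family uses at least $n^2/C$ bits.

The proof is in Appendix C. The bound holds however many samples there are. Thus, for given $\nu^\pm$, any fixed positive gap permits near-linear memory, and a zero gap does not.

## 3 Discussion of Related Work

*Comparison with [1].* The general theorem of [1], with its extension to time-varying covariances, bounds the SVD error by a ratio. There $\bar r=O(r)$. After rescaling, the numerator is of order
$$\rho+\sqrt b\,q\lambda^++d_v(\alpha)+d_w(\alpha),$$
and the denominator is at most the right side of (3). That result uses maxima over $t$ where we use the averages $\rho$ and $\nu^+$.

So for $\kappa=O(1)$, Corollary 2.7 reproduces the batch bound up to a constant factor and an additive $n^{-10}$. The one further cost is in the minimum sample size, where the term $f^2(r+\log n)$ becomes $f^2r\log n$, with $f=\lambda^+/\lambda^-$. Theorem 2.8 also allows nonlinear data dependence and distributions that depend on past samples.

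*Stationary and drifting streams.* For independent samples with a common covariance, Oja's algorithm and the block power method are well understood [3, 4, 5, 6, 7]. Kumar and Sarkar [8] treat Markov chains. On stationary streams these methods use less memory than Algorithm 1, and we claim no improvement there. Bienstock et al. [9] allow a bounded drift per step and track the current subspace. Here the covariance may jump at every step.

*Worst-case streams.* Frequent Directions [10] with $j$ stored vectors has covariance error at most $\sum_{i>r}\lambda_i(D)/(j-r)$. In isotropic noise this bound is useful only when $j\gtrsim n\bar\sigma^2/\lambda^-$.

The closest work is that of Price and Xun [11]. For $r=1$ and arbitrary streams, they obtain near-linear memory when $\lambda_1(D)/\lambda_2(D)\ge C\log n\log\alpha$. Kacham and Woodruff [12] reduce this requirement to $C\log^2n$, and to a constant for randomly ordered streams with few heavy samples. These results do not need a stochastic noise model, and ours does. However, they do not apply in strong noise, where the ratio is close to one, and their errors do not vanish as $\alpha$ grows. Our lower bound adapts the hidden common vector argument that [11] uses for mergeable summaries.

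*Online PCA.* Buzaglo, Garber, Hazan and Shamir [13] obtain nearly optimal regret in linear memory from Oja's algorithm with a random step size. Their analysis extends the step size to complex values and applies Jensen's formula. A regret bound does not identify the subspace: in Example 2.6, a predictor that follows $y_t$ captures almost all the variance while holding only one signal direction at a time.

*Techniques.* The weights $c_k$ are a smoothed form of Boas's interpolation formula for Bernstein's inequality [14]. Gaussian multipliers that accelerate such sampling series are standard [15]. Building spectral filters from unitary evolutions of a fixed operator is familiar from filter diagonalization [16]. What we add is that the three properties in the proof outline hold for ordered products of random, non-commuting matrices.

## 4 Application to PCA in sparse data-dependent noise and missing data

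Following [1], let $w_t=I_{\mathcal T_t}M_{s,t}\ell_t$, where $I_{\mathcal T_t}$ consists of the columns of the identity indexed by $\mathcal T_t$. Suppose $\|M_{s,t}P\|\le q<1$, and that each coordinate belongs to at most a fraction $b$ of the sets $\mathcal T_t$.

**Corollary 4.1.** Let $a_t,v_t$ be as in Corollary 2.7, with $\bar r=O(r)$ and $\Sigma_{v,t}=\sigma_t^2I$. Let $0<\epsilon<1$. Suppose $\sqrt b\,qf\le\epsilon/C$ and
$$\alpha\ge CL\Big(f^2r+\frac{q^2f^2r}{\epsilon^2}+\frac{\max(r,r_v)\lambda_v^+\lambda_{\rm tot}}{(\epsilon\lambda^-)^2}\Big).$$
Then one pass with $O(n(r+L)L)$ memory gives $\mathrm{SE}(\hat P,P)\le\epsilon+e^{-10L}$ w.p. at least $1-e^{-10L}$.

*Proof.* Use Corollary 2.7 with $M_{2,t}=I_{\mathcal T_t}$, $M_{1,t}=M_{s,t}$, $\nu^\pm=\bar\sigma^2$ and $\gamma=\lambda^-/2$. ∎

Missing signal entries correspond to $M_{s,t}=-I_{\mathcal T_t}'$ and $q=\max_t\|I_{\mathcal T_t}'P\|$. The fraction $b$ refers to the whole stream, so a coordinate may be missing during one uninterrupted stretch of length $b\alpha$.

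## 5 Conclusions and Future Work

One-pass PCA does not require stationarity. It requires the gap (1) to be positive, and when $\kappa=O(1)$ it is then as accurate as the batch guarantee of [1].

Two questions remain. First, we do not know whether the dependence on $\kappa$ in the memory or in the error is necessary as the gap closes. Second, Algorithm 1 takes valid bounds $\nu^\pm$ and $\gamma$ as inputs, and it would be useful to choose them from the data.

## Appendix A: Proof of Main Result

Let $\Pi=PP'$, $\Pi_\perp=I-\Pi$ and $u_t=\Pi_\perp v_t$. For $z\in\mathbb C$, define
$$B_t(z)=e^{zy_ty_t'/\alpha}\cdots e^{zy_1y_1'/\alpha},\qquad V_t(z)=e^{zu_tu_t'/\alpha}\cdots e^{zu_1u_1'/\alpha},$$
with $B_0=V_0=I$. Both are unitary for imaginary $z$, and $V_t(z)$ commutes with $\Pi_\perp$.

For an entire matrix function $\Phi$ that is real on the real axis, put
$$\mathcal F[\Phi]:=\frac{d\Phi}{dz}(0)-2\sum_{k=1}^N(-1)^{k+1}c_k\operatorname{Im}\Phi(i\omega_k).$$
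Let
$$F=\mathcal F[e^{-\nu z}B_\alpha(z)],\qquad F_0=\mathcal F[e^{-\nu z}\Pi_\perp V_\alpha(z)].$$
Then $\Psi=FG/\sqrt m$. We use the unitarily invariant norm
$$\|A\|_\star:=\|A\|+\|A\|_F/\sqrt{\bar r}.$$

The definitions give $\kappa\gamma/4\le h\le\kappa\gamma/2$, and Assumption 2.2(b) gives $\gamma\le\lambda_{\rm tot}$. For a large enough constant in $\alpha_0$, it follows that
$$\frac{600L}\gamma\le T\le\frac{CL}\gamma,\qquad2TR\le\alpha,\qquad2TR\lambda_v^+\le\delta\alpha,\qquad\bar rL\le\alpha.\tag{4}$$

We need four lemmas. The first is the matrix Freedman inequality [17, Corollary 1.3], with the dimension factor absorbed using $L\ge\log n$.

**Lemma A.1.** Let $Z_t$ be adapted complex matrices of size at most $n\times n$. Suppose that, almost surely, $\|Z_t\|\le K$ and
$$\max\Big(\Big\|\sum_t\mathbb E_t[Z_tZ_t^*]\Big\|,\ \Big\|\sum_t\mathbb E_t[Z_t^*Z_t]\Big\|\Big)\le\sigma^2.$$
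Then w.p. at least $1-e^{-20L}$,
$$\Big\|\sum_t(Z_t-\mathbb E_tZ_t)\Big\|\le C(\sigma\sqrt L+KL).$$

We also use two variants, each with the same failure probability.

- Viewing $Z_t$ as a column vector, the conclusion holds in Frobenius norm if $\|Z_t\|_F\le K$ and $\sum_t\mathbb E_t\|Z_t\|_F^2\le\sigma^2$.
- If $0\preceq Z_t\preceq KI$ and $\|\sum_t\mathbb E_tZ_t\|\le a$, then $\sigma^2=aK$ is admissible. Hence $\|\sum_tZ_t\|\le C(a+KL)$.

**Lemma A.2 (Weights).** We have $c_k\ge0$ and
$$2\sum_kc_k\le h,\qquad\sum_kc_k\omega_k\le C\log(2\kappa),\qquad h\sum_kc_k\omega_k^2\le C\kappa.$$

*Proof.* Since $\delta\omega_k\ge k/(4\kappa)$,
$$c_k\le\frac{h}{\pi^2(k-\frac12)^2}\min\Big(1,\frac{64\kappa^2}{k^2}\Big).$$
The first bound follows from $\sum_{k\ge1}(k-\frac12)^{-2}=\pi^2/2$. For the other two, split the sum at $k=8\kappa$. ∎

**Lemma A.3 (Pure noise).** With probability at least $1-e^{-14L}$, we have $\|F_0\|_F\le\gamma e^{-10L}/16$.

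**Lemma A.4 (Leakage).** Let $\chi:=\sqrt{\mu\lambda^+}+d_w(\alpha)$, and define
$$\Delta(\omega):=\frac{\Pi_\perp\big(B_\alpha(i\omega)-V_\alpha(i\omega)\big)}{i\omega},$$
extended continuously to $\omega=0$. For each fixed $\omega\in[0,T]$, w.p. at least $1-6e^{-20L}$,
$$\|\Delta(\omega)\|_\star\le C\big[\rho+d_v(\alpha)+(1+\omega h)\chi\big].$$

Lemmas A.3 and A.4 are proved in Appendix B.

*Proof of Theorems 2.8 and 2.11.*

**Signal part.** We have $\|y_t\|^2\le2R$ and $\|\mathbb E_t[y_ty_t']\|\le\lambda_{\rm tot}$. Lemma A.1 gives
$$\Big\|D-\frac1\alpha\sum_t\mathbb E_t[y_ty_t']\Big\|\le C\Big(\sqrt{\frac{R\lambda_{\rm tot}L}\alpha}+\frac{RL}\alpha\Big)\le\frac\gamma4.$$
The entrywise imaginary part of a unitary matrix has norm at most one. So Lemma A.2 gives $\|F-(D-\nu I)\|\le h$. Therefore
$$\sigma_r(P'F)\ge\sigma_{\min}(P'FP)\ge\nu^++\frac{3\gamma}4-\nu-h=\frac\gamma2.\tag{5}$$

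**Noise part.** By linearity of $\mathcal F$,
$$\Pi_\perp F=F_0+\Delta(0)-2\sum_k(-1)^{k+1}c_k\operatorname{Im}\big(i\omega_ke^{-i\omega_k\nu}\Delta(\omega_k)\big).$$
Apply Lemma A.4 at $0,\omega_1,\dots,\omega_N$, together with Lemmas A.2 and A.3. This gives
$$\|\Pi_\perp F\|_\star\le\frac{\gamma e^{-10L}}8+C\big[(\rho+d_v(\alpha))\log(2\kappa)+\kappa\chi\big]\le\frac{\varepsilon\gamma}8.\tag{6}$$

**Multiplication by $G$.** Condition on the data. We use two standard Gaussian bounds, each of which fails w.p. at most $e^{-\tau^2/2}$.

- For a fixed matrix $A$, $\|AG\|\le\|A\|_F+(\sqrt m+\tau)\|A\|$ [18, Sec. 10].
- An $r\times m$ standard Gaussian matrix has smallest singular value at least $\sqrt m-\sqrt r-\tau$ [19, Corollary 5.35].

Take $\tau^2=40L$. Apply the first bound to $A=\Pi_\perp F$, and the second to $G$ restricted to the row space of $P'F$. Since $m\ge C(\bar r+L)$, (5) and (6) give
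$$\sigma_r(\Psi)\ge\sigma_r(P'\Psi)\ge\gamma/4,\qquad\|\Pi_\perp\Psi\|\le\varepsilon\gamma/4.$$
As $\Pi\Psi$ has rank at most $r$, we get $\sigma_{r+1}(\Psi)\le\varepsilon\gamma/4$.

The SVD of $\Psi$ expresses $\hat P$ as $\Psi$ times a matrix of norm $1/\sigma_r(\Psi)$. Thus
$$\mathrm{SE}(\hat P,P)=\|\Pi_\perp\hat P\|\le\frac{\|\Pi_\perp\Psi\|}{\sigma_r(\Psi)}\le\varepsilon.$$
The total failure probability is at most $(6N+9)e^{-20L}+e^{-14L}\le e^{-10L}$. ∎

## Appendix B: Proof of the Noise and Leakage Bounds

### Proof of Lemma A.3

**A contour formula.** Let
$$\mathcal K(z)=\Big(\frac{\sinh(\delta z/2)}{\delta z/2}\Big)^2e^{\delta z^2/(2T)},$$
and let $\Gamma$ be the positively oriented boundary of the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le T$. Then
$$\mathcal F[\Phi]=\frac1{2\pi i}\oint_\Gamma\frac{\Phi(z)\mathcal K(z)}{z^2\cosh(hz)}\,dz.\tag{7}$$
Indeed, $\mathcal K(z)/\cosh(hz)$ is even and equals one at $0$, so the residue at $0$ is $\frac{d\Phi}{dz}(0)$. The other poles inside $\Gamma$ are $\pm i\omega_k$ for $1\le k\le N$. Since $\sinh(ih\omega_k)=i(-1)^{k+1}$, the residues at $\pm i\omega_k$ sum to $-2(-1)^{k+1}c_k\operatorname{Im}\Phi(i\omega_k)$.

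Write $x=\operatorname{Re}z$. The first factor of $\mathcal K$ has modulus at most $e^{\delta|x|}$. On all four sides of $\Gamma$, the second has modulus at most $e^{\delta|x|-\delta T/2}$. Because $hT=\pi N$, we have $|\cosh(hz)|=\cosh(hx)$ on the horizontal sides and $|\cosh(hz)|\ge\sinh(hT)$ on the vertical sides. Consequently
$$\Big|\frac{\mathcal K(z)}{\cosh(hz)}\Big|\le3e^{-(h-2\delta)|x|-\delta T/2}\qquad(z\in\Gamma).\tag{8}$$

**Growth of the noise product.** Fix $z$ with $|x|\le T$ and a unit vector $\psi\in\operatorname{span}(P_\perp)$. Put $\psi_t=V_t(z)\psi$. Then $\Pi_\perp\psi_t=\psi_t$ and
$$\|\psi_t\|^2=\psi_{t-1}^*e^{2xu_tu_t'/\alpha}\psi_{t-1}.$$
By (4), $2|x|\|u_t\|^2/\alpha\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we obtain
$$\mathbb E_t\|\psi_t\|^2\le\exp\Big(\frac{2x\nu_t^\pm}\alpha+\frac{4x^2R\lambda_v^+}{\alpha^2}\Big)\|\psi_{t-1}\|^2,$$
where the sign is that of $x$.

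Dividing $\|\psi_t\|^2$ by the product of these predictable factors gives a supermartingale. By Assumption 2.2(a) and (4),
$$\mathbb E\|e^{-\nu z}\psi_\alpha\|^2\le\exp\big((\nu^+-\nu^-)|x|+2\delta|x|\big)=e^{2(h-2\delta)|x|}.$$
Summing over the columns of $P_\perp$ gives
$$\mathbb E\|e^{-\nu z}\Pi_\perp V_\alpha(z)\|_F\le\sqrt n\,e^{(h-2\delta)|x|}.$$

**Conclusion.** The contour has length $8T$, and $|z|\ge T$ on it. By (7), (8) and $\delta T\ge50L$,
$$\mathbb E\|F_0\|_F\le\frac{12\sqrt n}{\pi T}e^{-25L}\le\frac{\gamma e^{-24L}}{16}.$$
Markov's inequality finishes the proof. ∎

### Proof of Lemma A.4

Write $\theta=\omega/\alpha$, so that $\theta R\le1/2$ by (4). Abbreviate $B_t=B_t(i\omega)$ and $V_t=V_t(i\omega)$. Put
$$x_t:=y_t-u_t=s_t+\Pi v_t,\qquad\bar w_t:=\Pi_\perp w_t=\Pi_\perp s_t=\Pi_\perp x_t.$$
Assumption 2.1 gives
$$\|\bar w_t\|\le\|x_t\|\le\sqrt{2R},\qquad\|\mathbb E_t[x_tx_t']\|\le\lambda_{\rm tot},\qquad\mathbb E_t\|x_t\|^2\le\bar r\lambda_{\rm tot}.\tag{9}$$

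**Step 1: decomposition.** We have $\Pi_\perp(y_ty_t'-u_tu_t')=\bar w_ty_t'+u_tx_t'$. Differentiate $e^{-i\theta\tau u_tu_t'}e^{i\theta\tau y_ty_t'}$ in $\tau$, and telescope $V_t^*B_t$. This yields
$$V_\alpha^*\Delta(\omega)=\frac1\alpha\sum_tV_{t-1}^*\mathcal I_tB_{t-1},\qquad\mathcal I_t:=\int_0^1e^{-i\theta\tau u_tu_t'}(\bar w_ty_t'+u_tx_t')e^{i\theta\tau y_ty_t'}\,d\tau.$$
The identity also holds at $\omega=0$.

Drop the index $t$ for a moment. The two exponentials multiply $u$ and $y'$ by phases. The vector $e^{-i\theta\tau uu'}\bar w$ differs from each of $\bar w$ and $e^{-i\theta uu'}\bar w$ by a multiple of $u$, with coefficient of modulus at most $\theta|u'\bar w|$. Similarly, $x'e^{i\theta\tau yy'}$ differs from $x'$ by a multiple of $y'$, with coefficient of modulus at most $\theta|x'y|$.

Using $y=s+v$, we can therefore write
$$\mathcal I=\beta\,e^{-i\theta uu'}\bar ws'+H,$$
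$$H=(1+e_1)\bar wv'+(1+e_2)ux'+e_3us'+e_4uv'.$$
Here $\beta=\int_0^1e^{i\theta\tau\|y\|^2}d\tau$, and the scalars satisfy
$$|\beta|\le1,\qquad|e_1|,|e_2|\le\theta R,\qquad|e_3|,|e_4|\le3\theta\sqrt R\,\|x\|\le5\theta R.\tag{10}$$
Thus $V_\alpha^*\Delta(\omega)=J_1+J_2$, where
$$J_1=\frac1\alpha\sum_tV_{t-1}^*H_tB_{t-1},\qquad J_2=\frac1\alpha\sum_t\beta_tV_t^*\bar w_ts_t'B_{t-1}.$$

**Step 2: conditional means in $J_1$.** Since $\mathbb E_t[vs']=0$,
$$\mathbb E_t[\bar wv'+ux']=\Pi_\perp\Sigma_{v,t}\Pi.$$
This matrix has rank at most $r$. These terms therefore contribute at most $2\rho$ to $\|J_1\|_\star$.

Each of the four remaining terms is, up to transposition, of the form $p\xi'$ with $p\in\{u,v\}$. By (9) and (10),
$$\|\xi\|\le3\theta R\|x\|,\qquad\|\mathbb E_t[\xi\xi^*]\|\le C\theta^2R^2\lambda_{\rm tot}.$$
Cauchy–Schwarz gives
$$\|\mathbb E_t[p\xi']\|^2\le\lambda_v^+\|\mathbb E_t[\xi\xi^*]\|,\qquad\|\mathbb E_t[p\xi']\|_F^2\le\lambda_v^+\,\mathbb E_t\|\xi\|^2.$$
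So these terms contribute at most $C\theta R\sqrt{\lambda_v^+\lambda_{\rm tot}}$. Using $R\le2\max(\bar r,r_v)\lambda_{\rm tot}$ and $\theta\le CL/(\gamma\alpha)$, this is at most
$$Cd_v(\alpha)\sqrt{\frac{R\lambda_{\rm tot}L}{\gamma^2\alpha}}\le Cd_v(\alpha).$$

**Step 3: fluctuations in $J_1$.** From (10), $\|H\|_F\le C\|x\|\|v\|$. Hence
$$\|H\|_F\le C\sqrt{r_v\lambda_v^+R},\qquad\mathbb E_t\|H\|_F^2\le C\bar r\,r_v\lambda_v^+\lambda_{\rm tot}.$$
Also,
$$HH^*\preceq C\big(\|v\|^2\bar w\bar w'+R\,uu'\big),$$
$$H^*H\preceq C\big(\|\bar w\|^2vv'+\|u\|^2(xx'+ss'+vv')\big).$$
Both conditional expectations have norm at most $C\max(\bar r,r_v)\lambda_v^+\lambda_{\rm tot}$.

The factors $V_{t-1}^*$ and $B_{t-1}$ are predictable and unitary, so they do not affect these bounds. Apply Lemma A.1 in both norms. The centered part of $J_1$ has $\star$-norm at most
$$C\Big(d_v(\alpha)+\frac{\sqrt{r_v\lambda_v^+R}\,L}\alpha\Big)\le Cd_v(\alpha),$$
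because $\alpha\ge RL/\lambda_{\rm tot}$. Together with Step 2,
$$\|J_1\|_\star\le C\big(\rho+d_v(\alpha)\big).\tag{11}$$

**Step 4: partial sums for $J_2$.** The rotations $V_t^*$ could align the vectors $\bar w_t$ and destroy the gain from time averaging. We control this by summation by parts.

Let $\nu_t=(\nu_t^++\nu_t^-)/2$ and $\phi_t=\exp(i\theta\sum_{j\le t}\nu_j)$. Define
$$A_t=\phi_tV_t^*,\qquad Q_t=\frac1\alpha\sum_{j\le t}\phi_j^{-1}\beta_j\bar w_js_j'B_{j-1}.$$
The positive semidefinite form of Lemma A.1, with $\bar rL\le\alpha$, gives
$$\Big\|\sum_t\bar w_t\bar w_t'\Big\|\le C(\alpha\mu+q^2\bar r\lambda^+L),\qquad\Big\|\sum_tB_{t-1}^*s_ts_t'B_{t-1}\Big\|\le C\alpha\lambda^+.$$
We also have $\sum_t\|s_t\|^2\le\alpha\bar r\lambda^+$.

Now $\alpha Q_t$ is the product of the matrix with columns $\bar w_j$ and the matrix with rows $\phi_j^{-1}\beta_js_j'B_{j-1}$, for $j\le t$. So on these two events, for a numerical constant $C_1$,
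$$\max_t\|Q_t\|_\star\le C_1\chi.\tag{12}$$

**Step 5: summation by parts.** Put $S_t=u_tu_t'-\nu_tI$ and $X_t=e^{-i\theta S_t}-I$. Then $A_t-A_{t-1}=A_{t-1}X_t$, and
$$J_2=\sum_tA_t(Q_t-Q_{t-1})=A_\alpha Q_\alpha-\sum_tA_{t-1}X_tQ_{t-1}.\tag{13}$$
We have
$$\|S_t\|\le R,\qquad\|\mathbb E_t[S_t^2]\|\le2R\lambda_v^+,\qquad\|\mathbb E_t[S_t]\Pi_\perp\|\le\frac{\nu_t^+-\nu_t^-}2.$$
Moreover, $X_tX_t^*=X_t^*X_t\preceq\theta^2S_t^2$. The real and imaginary parts of $X_t+i\theta S_t$ both lie between $-\theta^2S_t^2/2$ and $\theta^2S_t^2/2$. Hence, by Assumption 2.2(a) and (4),
$$\sum_t\|\mathbb E_t[X_t]\Pi_\perp\|\le\omega\,\frac{\nu^+-\nu^-}2+\frac{2\omega^2R\lambda_v^+}\alpha\le\omega h.\tag{14}$$

Let
$$Z_t=A_{t-1}X_tQ_{t-1}\,\mathbf 1\{\|Q_{t-1}\|_\star\le C_1\chi\}.$$
The indicator is predictable, and $Q_{t-1}=\Pi_\perp Q_{t-1}$. So (14) gives $\|\sum_t\mathbb E_tZ_t\|_\star\le C\omega h\chi$.

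Lemma A.1 applies in spectral norm with $K=C\theta R\chi$ and $\sigma^2=C\alpha\theta^2R\lambda_v^+\chi^2$. It applies in Frobenius norm with $K$ and $\sigma$ multiplied by $\sqrt{\bar r}$. Thus
$$\Big\|\sum_t(Z_t-\mathbb E_tZ_t)\Big\|_\star\le C\omega\chi\Big(\sqrt{\frac{R\lambda_v^+L}\alpha}+\frac{RL}\alpha\Big)\le C\omega\gamma\chi\le C\omega h\chi.$$
On the event (12), all the indicators equal one. Then (13) gives $\|J_2\|_\star\le C(1+\omega h)\chi$.

Adding (11) proves the lemma. Lemma A.1 was used six times. ∎

## Appendix C: Proof of the Lower Bound

*Proof of Theorem 2.12.*

**The models.** Let $k=\lfloor n/100\rfloor$. Draw independent standard Gaussian vectors $g_1,\dots,g_k,\tilde g_2,\dots,\tilde g_k$ in $\mathbb R^n$, and an independent uniform index $J\in\{1,\dots,k\}$. Set
$$P=\frac{g_J}{\|g_J\|},\qquad\mathcal V_1=\operatorname{span}(g_1,\dots,g_k),\qquad\mathcal V_2=\operatorname{span}(P,\tilde g_2,\dots,\tilde g_k).$$
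In half $j\in\{1,2\}$ of the stream, let
$$y_t=\sqrt{\nu^+-\nu^-}\,\xi_t+\sqrt{\nu^-}\,\tilde\xi_t.$$
Here $\xi_t$ is uniform on the sphere of radius $\sqrt k$ in $\mathcal V_j$, and $\tilde\xi_t$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$. All are drawn independently. Put $\ell_t=\Pi y_t$ and $v_t=\Pi_\perp y_t$.

The covariance of $y_t$ is $\nu^-I+(\nu^+-\nu^-)\Pi_j$, where $\Pi_j$ projects onto $\mathcal V_j$. It has $P$ as an eigenvector with eigenvalue $\nu^+$, and its other eigenvalues are $\nu^-$ and $\nu^+$. This proves part 1.

**The batch gap.** Given $P$ and $\mathcal V_1$, the range of $\Pi_2-\Pi$ is spanned by $k-1$ independent Gaussian vectors in $\operatorname{span}(P_\perp)$. The Gaussian singular value bounds [19, Corollary 5.35] give, w.p. at least $1-4e^{-k/2}$,
$$\|(\Pi_1-\Pi)(\Pi_2-\Pi)\|\le\frac{3\sqrt k}{\sqrt{n-1}-2\sqrt k}\le\frac12.$$
Let the family consist of the models for which this holds. For these models $\|\Pi_1+\Pi_2-2\Pi\|\le3/2$, which proves part 2.

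**Memory.** An algorithm as in part 3 succeeds w.p. at least $1/3$ on the random model above. By averaging, we may fix its internal randomness. Suppose it uses $S$ bits, and let $M$ be its state after the first half of the stream.

Mutual information is measured in nats. The $g_j$ are independent, and $P$ is independent of $J$. Hence
$$I(P;M)\le I(P;M\mid J)\le\frac1k\sum_{j=1}^kI(g_j;M)\le\frac{S\log2}k.$$
Given $P$, the subspace $\mathcal V_2$ is independent of $M$. The output is a function of $M$, $\mathcal V_2$ and fresh randomness. Therefore
$$I(P;\hat P\mid\mathcal V_2)\le I(P;M\mid\mathcal V_2)\le I(P;M)\le\frac{S\log2}k.$$

Given $\mathcal V_2$, the vector $P$ is uniform on the unit sphere of $\mathcal V_2$. If $\hat P$ were conditionally independent of $P$, the success event $(\hat P'P)^2\ge3/4$ would have probability at most $2e^{-3k/8}$, by the spherical cap bound. Its actual probability is at least $1/3$. The data processing inequality for relative entropy gives
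$$I(P;\hat P\mid\mathcal V_2)\ge\frac13\Big(\frac{3k}8-\log2\Big)-\log2.$$
Thus $S\ge k^2/C$, which proves part 3. ∎

## References

[1] N. Vaswani and P. Narayanamurthy, "Finite sample guarantees for PCA in non-isotropic and data-dependent noise," arXiv:1709.06255, 2017.

[2] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, 1982.

[3] I. Mitliagkas, C. Caramanis, and P. Jain, "Memory limited, streaming PCA," in *NIPS*, 2013.

[4] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *NIPS*, 2014.

[5] P. Jain, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm," in *COLT*, 2016.

[6] Z. Allen-Zhu and Y. Li, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," in *FOCS*, 2017.

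[7] D. Huang, J. Niles-Weed, and R. Ward, "Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates," in *COLT*, 2021.

[8] S. Kumar and P. Sarkar, "Streaming PCA for Markovian data," in *NeurIPS*, 2023.

[9] D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," arXiv:1902.03223.

[10] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, "Frequent Directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, vol. 45, 2016.

[11] E. Price and Z. Xun, "Spectral guarantees for adversarial streaming PCA," in *FOCS*, 2024, arXiv:2408.10332.

[12] P. Kacham and D. P. Woodruff, "Approximating the top eigenvector in random order streams," arXiv:2412.11963, 2024.

[13] G. Buzaglo, D. Garber, E. Hazan, and O. Shamir, "Nearly optimal online PCA with linear memory," arXiv:2612.21107, 2026.

[14] R. P. Boas, *Entire Functions*, Academic Press, 1954, Chapter 11.

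[15] G. Schmeisser and F. Stenger, "Sinc approximation with a Gaussian multiplier," *Sampl. Theory Signal Image Process.*, vol. 6, 2007.

[16] D. Neuhauser, "Bound state eigenfunctions from wave packets: Time→energy resolution," *J. Chem. Phys.*, vol. 93, 1990.

[17] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, 2011.

[18] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge University Press, 2012.
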